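# Instance-Dependent Regret in Kernelized Bandits: Exact Exponents below the Zooming Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regret of a kernelized bandit algorithm can be on a well-behaved function when the algorithm must also have small worst-case regret. For Matérn kernels and functions with polynomial growth around the maximizer, Shekhar and Javidi gave lower and upper bounds that differ by a power of the horizon $T$. We close this gap. The optimal regret is the larger of their lower bound and $\sqrt T$, up to logarithmic factors, and one algorithm attains it without knowing the growth exponent. We also determine the optimal regret for multimodal functions with regular level sets of polynomially growing volume, where a new exponent appears. In both cases a minimax optimal algorithm is polynomially faster than the classical rate $T^{(1+z)/(2+z)}$ for near-optimality dimension $z$. All results also hold for Hölder classes, including Lipschitz bandits. The algorithm draws a few points from each level set by rejection sampling, and estimates the function only where the sampler needs it.

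## 1 Introduction

In a kernelized bandit problem, a learner seeks the maximum of an unknown function $f$ on $\mathcal X=[0,1]^d$. It chooses points $x_1,\dots,x_T$ sequentially and observes

$$y_t=f(x_t)+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$

Let $f^*=\max f$ and $\Delta_f=f^*-f$. The regret is

$$R_T(f)=\mathbb E_f\sum_{t=1}^T\Delta_f(x_t).$$

Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu$. Up to logarithmic factors, the minimax regret over $\mathcal F$ is $T^{a^*}$ [13, 15, 16], where

$$a^*=\frac{1+D}{2+D},\qquad D=\frac d\nu .$$

The hard instances are flat except for one narrow peak, so one expects a smaller regret on more ordinary functions.

Shekhar and Javidi [14] asked how much smaller it can be for an algorithm that keeps a worst-case guarantee of order $T^a$. Their central example is a function with $\Delta_f(x)\asymp\|x-x^*\|^b$ and $b>\nu$. Put

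$$\beta=d/b,\qquad z=D-\beta .$$

The $t$-optimal set has volume of order $t^\beta$ and occupies about $t^{-z}$ cubes of side $t^{1/\nu}$. They proved that the regret exponent on such a function is at least $(1-a)(1+z)$. They also gave a minimax optimal algorithm with exponent $\min\{a^*,\frac{1+z'}{2+z'}\}$, where $z'=d/\min(\nu,1)-\beta$.

These bounds differ for every finite $b>\nu$. For $\nu\le1$ the upper bound is the familiar *zooming exponent* $\frac{1+z}{2+z}$ [3, 6], while the lower bound at $a=a^*$ is $\frac{1+z}{2+D}$. We show that the zooming exponent is not optimal. Our contributions are as follows.

1. For every $a\in[a^*,1]$ and $b>\nu$, the optimal exponent on functions with growth $b$ is
$$e_{\mathcal G}=\max\Big\{\frac12,\ (1-a)(1+z)\Big\}.\tag{1}$$
When the second term is the maximum, our algorithm is optimal at each individual such function of norm less than one.

2. Suppose only that the level sets are regular and have volume of order $t^\beta$, with $0<\beta<D$. Then the optimal exponent is
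$$e_{\mathcal V}=\max\Big\{\frac12,\ (1-a)(1+z),\ \frac{1+z}{2+z+z/\beta}\Big\}.\tag{2}$$
Both (1) and (2) are strictly below the zooming exponent. The algorithm knows neither $b$ nor $\beta$.

3. The improvement needs a different kind of algorithm. Any policy that guarantees the zooming rate on all functions of near-optimality dimension $z$ also *incurs* that rate on a multiple of $-\|x-x_0\|^b$.

The table shows the exponents for minimax optimal algorithms at a quadratic peak ($b=2$). In each row $a^*=5/6$.

| $(\nu,d)$ | Lower bound of [14] | Upper bound of [14] | $e_{\mathcal G}$ | $e_{\mathcal V}$ |
|---|---|---|---|---|
| $(1/2,2)$ | $2/3$ | $4/5$ | $2/3$ | $2/3$ |
| $(1,4)$ | $1/2$ | $3/4$ | $1/2$ | $3/5$ |
| $(3/2,6)$ | $1/3$ | $4/5$ | $1/2$ | $3/5$ |

### 1.1 Related Work

Regret bounds based on the size of near-optimal sets go back to [2, 3, 6]. Potfer and Perchet [11] refine them for Lipschitz functions, and improve the exponent when the set of maximizers has large dimension. For a unique maximizer their exponent is the zooming exponent.

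Wang, Balakrishnan and Singh [18] find the corresponding rate $T^{-1/(2+z)}$ for optimization error, at all orders of Hölder smoothness. They show that it is minimax over sup-norm neighborhoods of a function. The hard functions in such lower bounds have level sets whose volume collapses abruptly at one level. The two-sided growth conditions studied here exclude this.

Other algorithms exploit two-sided growth without a minimax guarantee over $\mathcal F$. Bull [4] obtains regret $\tilde O(\sqrt T)$ for polynomial peaks of unknown order. For infinitely many arms with volume exponent $\beta$ and no smoothness, the exponent is $\max\{\frac12,\frac\beta{1+\beta}\}$ [17]. When $a=1$ and $\beta>1$, (2) is smaller than both this exponent and the zooming exponent. Trade-offs between different smoothness classes are studied in [5, 9].

Our algorithm combines several known devices. Sampling from successive level sets is pure adaptive search [20], and proposing from an enlarged region around the current points is used in nested sampling [10]. Keeping separate data for each accuracy comes from [1, 16]. We take our regularity condition on level sets from [18], together with the method of paying for one local polynomial fit per cell of a level set (see also [8]).

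## 2 Background and Notation

The notation $\lesssim$ hides constants independent of $T$, and $\tilde O,\tilde\Omega$ also hide powers of $\log T$. Write

$$L_f(t)=\{x\in\mathcal X:\Delta_f(x)\le t\},\qquad \mu_f(t)=\operatorname{vol}L_f(t).$$

For $W\subseteq\mathcal X$, let $N(W,r)$ be the least number of axis-parallel cubes of side $r$ that cover $W$. Let $\operatorname{box}(W)$ be the smallest axis-parallel box containing $W$.

### 2.1 Function Classes

Throughout, $\mathcal H$ is one of two spaces of functions on $\mathbb R^d$:

- the RKHS of a Matérn kernel with smoothness $\nu>0$ and unit variance, whose norm is equivalent to the Sobolev norm of order $\nu+d/2$ [19, Chapter 10];
- the Hölder space of order $\nu>0$, which for $\nu=1$ consists of the bounded Lipschitz functions.

The class $\mathcal F$ consists of the restrictions to $\mathcal X$ of the unit ball of $\mathcal H$. The norm of a function on $\mathcal X$ is the least norm of an extension. We use the following facts, which are verified in Appendix B.

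**(F1)** Functions in $\mathcal F$ satisfy $|f|\le1$. There is a grid $G_T$ of size $T^{O(1)}$ that meets $L_f(1/T)$ for every $f\in\mathcal F$.

**(F2)** On every cube of side $h$ in $\mathcal X$, each $f\in\mathcal F$ is within $Ch^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

**(F3)** For $h\le1$, $\|u((\cdot-y)/h)\|_{\mathcal H}\le Ch^{-\nu}\|u\|_{\mathcal H}$. If $b>\nu$ and $\varphi$ is smooth, compactly supported and constant near $y$, then $\varphi(\cdot)\|\cdot-y\|^b\in\mathcal H$.

### 2.2 Safe Policies and Optimal Exponents

A policy may be randomized and may depend on $T$ and $\mathcal F$.

**Definition 1.** For $a\in[a^*,1]$, a policy is *$a$-safe* if $\sup_{f\in\mathcal F}R_T(f)=\tilde O(T^a)$. A class $\mathcal C\subseteq\mathcal F$ has *optimal exponent $e$ at level $a$* if some $a$-safe policy has $\sup_{\mathcal C}R_T=\tilde O(T^e)$ and every $a$-safe policy has $\sup_{\mathcal C}R_T=\tilde\Omega(T^e)$.

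Thus the $a^*$-safe policies are the minimax optimal ones, and every policy is $1$-safe.

## 3 Main Results

### 3.1 Assumptions

Our general upper bound uses one of two conditions, each with a constant $A\ge2$.

**(A1)** $\mu_f(2t)\le A\mu_f(t)$ for all $t>0$.

**(A2)** $\operatorname{vol}\operatorname{box}(L_f(2t))\le A\mu_f(t)$ for all $t>0$.

Condition (A1) says that a random $2t$-optimal point has a fair chance of being $t$-optimal. It does not restrict the shape of the level sets. Condition (A2) implies (A1), and also requires each level set to fill a fixed fraction of its bounding box.

For exact exponents, fix $b>\nu$, so that $\beta=d/b$ and $z=D-\beta$ lie in $(0,D)$. Fix a constant $C_0$ that is sufficiently large in terms of $\mathcal H$ and $b$. We consider three subclasses of $\mathcal F$.

- $\mathcal G(b)$: for some $x^*\in\mathcal X$ and all $x\in\mathcal X$,
$$C_0^{-1}\|x-x^*\|^b\le\Delta_f(x)\le C_0\|x-x^*\|^b.$$
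- $\mathcal V(\beta)$: for all $t,r\in(0,1]$,
$$\mu_f(t)\ge C_0^{-1}t^\beta,\qquad N(L_f(t),r)\le C_0(1+t^\beta r^{-d}).\tag{3}$$
- $\mathcal Z(z)$: $N(L_f(t),t^{1/\nu})\le C_0t^{-z}$ for all $t\in(0,1]$.

Letting $r\to0$ in (3) gives $\mu_f(t)\le C_0t^\beta$. The covering bound in (3) is the regularity condition of [18]. Up to enlarging $C_0$, we have $\mathcal G(b)\subseteq\mathcal V(\beta)\subseteq\mathcal Z(z)$. With a constant $A$, functions in $\mathcal V(\beta)$ satisfy (A1) and functions in $\mathcal G(b)$ satisfy (A2).

### 3.2 Upper Bound

We measure the cost of learning $f$ on a set by a variant of the eluder dimension [12].

**Definition 2.** A point $x$ is *$\delta$-predictable* from $s_1,\dots,s_M$ if some $w\in\mathbb R^M$ satisfies

$$\|w\|^2+\frac4{\delta^2}\sup_{g\in\mathcal F}\Big|g(x)-\sum_lw_lg(s_l)\Big|^2\le1.\tag{4}$$

Let $E(W,\delta)$ be the greatest length of a sequence in $W$ in which no point is $\delta$-predictable from its predecessors.

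For an RKHS ball, predictability means that the Gaussian process posterior variance at $x$, computed with noise variance $\delta^2/4$, is at most $\delta^2/4$.

**Proposition 1.** For every $W\subseteq\mathcal X$ and $\delta\in(0,1]$,

$$E(W,\delta)\lesssim N(W,\delta^{1/\nu})\,\log^{1+D/2}(2/\delta).$$

Let $J=\lceil\log_2T\rceil$ and $\delta_j=2^{1-j}$, so that $\delta_0=2$ and $1/T<\delta_J\le2/T$. With empty maxima equal to zero, define

$$U_i=E(L_f(12\delta_i),\delta_i),\qquad \Gamma_r=\max_{1\le i\le r}\frac{U_i}{\delta_i},\qquad \Lambda_r=\max_{1\le i\le r}\frac1{\delta_i}\min\Big\{U_i,\frac{\mu_f(\delta_i)}{\mu_f(\delta_r)}\Big\}.$$

The quantity $\Gamma_r$ is the regret of learning all level sets down to accuracy $\delta_r$. The smaller quantity $\Lambda_r$ is the regret of finding a few points in the last of them.

**Theorem 1.** Let $T\ge3$, $A\ge2$ and $j_0\in\{0,\dots,J\}$. There is a constant $C$, depending only on $\mathcal H$, such that the algorithm of Section 4 satisfies the following with $P=(A\log T)^C$.

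(i) For both variants of the algorithm and every $f\in\mathcal F$,
$$R_T(f)\le P\min_{r\le j_0}(T\delta_r+\Gamma_r).$$

(ii) For the global variant and every $f\in\mathcal F$ satisfying (A1),
$$R_T(f)\le P\Big(\Gamma_{j_0}+\min_{r\le J}(T\delta_r+\Lambda_r)\Big).$$

(iii) For the local variant and every $f\in\mathcal F$ satisfying (A2),
$$R_T(f)\le P\big(\Gamma_{j_0}+\sqrt T\big).$$

*Remark 1.* The proof uses only (F1) and continuity. Theorem 1 therefore holds for the RKHS ball of any Hölder continuous kernel bounded by one.

*Remark 2.* With $j_0=J$, part (i) and Proposition 1 give the zooming exponent on $\mathcal Z(z)$. For $\nu>1$ this already improves the upper bound of [14].

**Proposition 2.** Let $a\in[a^*,1]$, $j_0=\lceil(1-a)\log_2T\rceil$ and $A=\max\{2,\log T\}$. Both variants are $a$-safe. The local variant has regret $\tilde O(T^{e_{\mathcal G}})$ uniformly on $\mathcal G(b)$, and the global variant has regret $\tilde O(T^{e_{\mathcal V}})$ uniformly on $\mathcal V(\beta)$.

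These parameters do not depend on $b$, $\beta$ or $C_0$. Both propositions are proved in Appendix B.

### 3.3 Lower Bounds

The first lower bound is the price of safety, and it applies to each individual function. For $\mathcal G(b)$ it is due to Shekhar and Javidi [14]. We use their argument to cover $\mathcal V(\beta)$, with any value of $C_0$.

**Theorem 2.** Let $f\in\mathcal V(\beta)$ with $\|f\|_{\mathcal H}<1$. There is $c>0$ such that, for $T^{-1/2}\le\varepsilon\le c$ and every policy,

$$\sup_{\mathcal F}R_T<T\varepsilon/4\quad\Longrightarrow\quad R_T(f)\ge c\,\varepsilon^{-(1+z)}.$$

The remaining bounds do not assume safety. Put

$$\gamma=\frac{(1+z)\beta}{D},\qquad\text{so that}\qquad\frac\gamma{1+\gamma}=\frac{1+z}{2+z+z/\beta}.$$

**Theorem 3.** Let $x_0$ be the center of $\mathcal X$. There are $\omega,c>0$ such that $f_0(x)=-\omega\|x-x_0\|^b$ has norm less than one and lies in $\mathcal G(b)\cap\mathcal V(\beta)$. Moreover, the following hold for all large $T$, all $\varepsilon\in[T^{-1/2},c]$ and every policy.

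(i) $\sup_{\mathcal G(b)\cap\mathcal V(\beta)}R_T\ge c\sqrt T$.

(ii) If $\sup_{\mathcal V(\beta)}R_T<cT\varepsilon$, then $R_T(f_0)\ge c\,\varepsilon^{-\gamma}$.

(iii) If $\sup_{\mathcal Z(z)}R_T<cT\varepsilon$, then $R_T(f_0)\ge c\,\varepsilon^{-(1+z)}$.

The upper and lower bounds match.

**Theorem 4.** For all $d\ge1$, $\nu>0$, $b>\nu$ and $a\in[a^*,1]$, the optimal exponent at level $a$ is (1) for $\mathcal G(b)$ and (2) for $\mathcal V(\beta)$.

*Proof.* Proposition 2 gives the upper bounds, and Theorem 3(i) gives the lower bound $1/2$. For $a<1$, apply Theorem 2 to $f_0$, with $\varepsilon$ equal to $T^{a-1}$ times a large power of $\log T$. This gives the lower bound $(1-a)(1+z)$.

The third term in (2) matters only if $\gamma>1$. In that case take $\varepsilon=T^{-1/(1+\gamma)}$ in Theorem 3(ii). Since $T\varepsilon=\varepsilon^{-\gamma}$ and $f_0\in\mathcal V(\beta)$, every policy has $\sup_{\mathcal V(\beta)}R_T\ge cT^{\gamma/(1+\gamma)}$. ∎

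*Remark 3.* By Theorem 3(iii), a policy with regret $\tilde O(T^{(1+z)/(2+z)})$ on $\mathcal Z(z)$ has regret $\tilde\Omega(T^{(1+z)/(2+z)})$ on $f_0$. No sharper analysis of such a policy can give (1) or (2).

*Remark 4.* Two variants are necessary. If $e_{\mathcal V}>e_{\mathcal G}$, then by Theorem 3(ii) every policy that is optimal on $\mathcal V(\beta)$ has exponent $e_{\mathcal V}$ at $f_0\in\mathcal G(b)$.

## 4 Our Algorithm

The algorithm runs in stages $j=1,\dots,J$. It maintains an incumbent $\hat x_j$ and a lower confidence bound $v_j$ on $f(\hat x_j)$. In stage $j$, candidate points go through $j$ filters of increasing accuracy, so that poor candidates are rejected cheaply. The parameters are

$$m=\big\lceil4A^4\log(TJ(J+2d))\big\rceil,\qquad K=\max\{|G_T|,\lceil3mA^J\rceil\},$$

$$\ell=\log(2TJ^2K),\qquad n_i=\lceil8\ell/\delta_i^2\rceil.$$

> **Algorithm.** Set $v_0=-1$ and choose $\hat x_0$ arbitrarily. For $j=1,\dots,J$:
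>
> 1. Create new filters $1,\dots,j$, with no stored data.
> 2. Examine the candidates of stage $j$ one at a time. For a candidate $x$ and $i=1,\dots,j$, obtain $\hat f_i(x)$ from filter $i$, and reject $x$ as soon as $\hat f_i(x)<v_{j-1}-2\delta_i$. A candidate that passes all $j$ filters is a *survivor*.
> 3. Let $v_j$ be the maximum of $v_{j-1}$ and the values $\hat f_j(x)-\delta_j$ over survivors. If $v_j>v_{j-1}$, let $\hat x_j$ be a survivor attaining it. Otherwise let $\hat x_j=\hat x_{j-1}$.
>
> **Stopping rule.** Each query made by filter $i$ is charged $\delta_i$. If the next query would take the total charge of stage $j$ above $T\delta_j$, play $\hat x_{j-1}$ in all remaining rounds. If stage $J$ finishes, play $\hat x_J$ in all remaining rounds.

### 4.1 Filters

Filter $i$ of stage $j$ keeps a list $S_{ji}$ of points, each with an average of $n_i$ observations. Suppose it receives $x$.

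- If $x$ is $\delta_i$-predictable from the list, the filter makes no query. It returns the combination of stored averages with the weights that minimize the left side of (4).
- Otherwise it appends $x$ to the list, queries $x$ a total of $n_i$ times, and returns the average.

The length of the list is thus bounded in two ways. It is at most the number of points received, and at most $E(W,\delta_i)$ for any set $W$ containing them. This explains the minimum in $\Lambda_r$.

### 4.2 Candidates

For $j\le j_0$, the candidates are all points of $G_T$. These stages provide the worst-case guarantee.

For $j>j_0$, candidates are drawn independently and uniformly from a box $B_j$. The stage ends when $m$ have survived or $K$ have been examined.

- In the **global variant**, $B_j=\mathcal X$.
- In the **local variant**, $B_{j_0+1}=\mathcal X$. If stage $j>j_0$ has $m$ survivors, we dilate their bounding box by $5A$ about its center and intersect it with $\mathcal X$ to get $B_{j+1}$. Otherwise $B_{j+1}=\mathcal X$.

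For the analysis, give each pair $(j,i)$ its own noise sequence, and each stage $j>j_0$ an infinite sequence of candidates. The *full run* executes all $J$ stages, ignoring the stopping rule and the horizon. The actual run agrees with it until the algorithm commits to a point or time ends. From now on, $S_{ji}$, $v_j$ and $\hat x_j$ refer to the full run.

**Lemma 1.** With probability at least $1-1/T$, every estimate in the full run satisfies $|\hat f_i(x)-f(x)|\le\delta_i$.

## 5 Proofs of Main Theorems

### 5.1 Proof of Lemma 1

Fix $(j,i)$. Condition on the earlier stages, on the candidates of stage $j$, and on the noise sequences of filters $1,\dots,i-1$ in that stage. If $j>j_0$, continue the stage through all $K$ candidates, even after $m$ have survived. This only adds estimates.

The threshold $v_{j-1}$ is fixed during the stage, so the conditioning determines the sequence of points that reach filter $i$. The list and the weights of filter $i$ depend only on this sequence, and not on its own observations.

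By (4), each estimate therefore has bias at most $\delta_i/2$ and Gaussian noise of variance at most $1/n_i$. Its error exceeds $\delta_i$ with probability at most $2e^{-n_i\delta_i^2/8}\le2e^{-\ell}$. A union bound over at most $J^2K$ estimates proves the lemma. ∎

### 5.2 Proof of Theorem 1

We drop the subscript $f$. Call stage $j$ *successful* if it examines a candidate in $L(\delta_j)$. The first lemma bounds the regret in terms of the lengths of the lists.

**Lemma 2.** Suppose that the event of Lemma 1 holds and that stages $1,\dots,k$ are successful, where $0\le k\le J$. Then:

(a) in every stage $j$, each examined candidate in $L(\delta_j)$ survives;

(b) for $j\le k+1$, every survivor of stage $j$ lies in $L(9\delta_j)$;

(c) in every stage, each point received by filter $i$ lies in $L(12\delta_{\min(i,k)})$;

(d) the actual run satisfies $\sum_t\Delta(x_t)\le18JH+12T\delta_k$, where

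$$H=\max_{j\le J}\min\Big\{T\delta_j,\ 9\ell\sum_{i\le\min(j,k)}\frac{|S_{ji}|}{\delta_i}\Big\}.$$

The second lemma shows that the random stages succeed and examine few points.

**Lemma 3.** Consider the global variant under (A1), or the local variant under (A2). With probability at least $1-2/T$, the event of Lemma 1 holds, all stages are successful, and for all $j>j_0$ and $i\le j$,

$$|S_{ji}|\le3m\,\frac{\operatorname{vol}(L(12\delta_i)\cap B_j)}{\mu(\delta_j)}.\tag{5}$$

For the local variant, on the same event, $\operatorname{vol}B_j\le(5A)^dA^5\mu(\delta_j)$ for all $j>j_0+1$.

We first deduce the theorem. By (F1), each of $J$, $\ell$ and $m$ is at most a constant power of $A\log T$. The failure events contribute at most $4$ to the expected regret, which is absorbed because $T\delta_J>1$. Lemma 2(c) gives

$$|S_{ji}|\le U_i\qquad\text{for } i\le k.\tag{6}$$

*Part (i).* By (F1), stages $1,\dots,j_0$ are successful. Apply Lemma 2 with $k=r\le j_0$. Then (6) gives $H\le9\ell J\Gamma_r$, as required.

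*Part (ii).* By Lemma 3 we may take $k=J$. Stages $j\le j_0$ contribute at most $9\ell J\Gamma_{j_0}$ to $H$. For $j>j_0$, combining (5), (6) and (A1) gives

$$|S_{ji}|\le3mA^4\min\{U_i,\ \mu(\delta_i)/\mu(\delta_j)\}.$$

Such a stage contributes at most $\min\{T\delta_j,\,27\ell JmA^4\Lambda_j\}$. Since $\delta_j$ decreases and $\Lambda_j$ is nondecreasing, this is at most $T\delta_r+27\ell JmA^4\Lambda_r$ for every $r$.

*Part (iii).* Again take $k=J$, and put $m'=3m(5A)^dA^5$. For $i\le j_0$ use (6). For $i>j_0$ we have $|S_{ji}|\le m'$. Indeed, this follows from (5) and (A1) if $i=j=j_0+1$, and from (5) and the bound on $\operatorname{vol}B_j$ if $j>j_0+1$. Hence

$$H\le9\ell J\Gamma_{j_0}+\max_j\min\{T\delta_j,\ 18\ell m'/\delta_j\}\le9\ell J\Gamma_{j_0}+\sqrt{18\ell m'T}.\qquad∎$$

#### 5.2.1 Proof of Lemma 2

By Lemma 1, $v_j\le f(\hat x_j)\le f^*$ for all $j$. If $\Delta(x)\le\delta_j$ and $i\le j$, then

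$$\hat f_i(x)\ge f^*-\delta_j-\delta_i\ge v_{j-1}-2\delta_i.$$

This proves (a). It also shows that $v_j\ge f^*-3\delta_j$ after a successful stage. Since $v_j$ is nondecreasing and $f^*-v_0\le2$, we have

$$\Delta(\hat x_j)\le f^*-v_j\le3\delta_{\min(j,k)}\qquad\text{for all }j\ge0.\tag{7}$$

A point that passes filter $i$ in stage $j$ has $f(x)\ge v_{j-1}-3\delta_i$, and therefore

$$\Delta(x)\le3\delta_{\min(j-1,k)}+3\delta_i.$$

Taking $i=j$ proves (b). A point received by filter $i\ge2$ has passed filter $i-1$, so its gap is at most $6\delta_{\min(j,k)}+6\delta_i\le12\delta_{\min(i,k)}$. For $i=1$ the same bound holds because $\Delta\le2$. This proves (c).

For (d), note that $n_i\delta_i\le9\ell/\delta_i$. In each stage of the actual run, the total charge of the filters $i\le k$ is thus at most $H$. By (c), their queries cost at most $12JH$ over all stages. Every other filter query has gap at most $12\delta_k$.

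It remains to count the rounds after commitment. If the stopping rule interrupts a stage $j\le k$, then the charge of that stage in the full run exceeds $T\delta_j$. Hence $T\delta_j\le H$, and by (7) the remaining rounds cost at most $6T\delta_j\le6H$. Any later commitment is to a point with gap at most $3\delta_k$. Adding these contributions proves (d). ∎

#### 5.2.2 Proof of Lemma 3

*Sampling events.* Fix $j>j_0$ and condition on a history for which $B_j\supseteq L(\delta_j)$. For each coordinate, consider its first and third quartiles under the uniform distribution on $L(\delta_j)$. The parts of $L(\delta_j)$ below the first quartile and above the third give $2d$ *tails* in all, each of volume $\mu(\delta_j)/4$. Consider two events for the infinite candidate sequence.

- **(E1)** The first $m$ candidates that fall in $L(9\delta_j)$ include a point of every tail.
- **(E2)** For every $i\le j$, put $p_i=\mu(\delta_j)/\operatorname{vol}(L(12\delta_i)\cap B_j)$. The first $\lceil2m/p_i\rceil$ candidates that fall in $L(12\delta_i)$ include at least $m$ points of $L(\delta_j)$.

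By (A1), a candidate in $L(9\delta_j)$ lies in a given tail with probability at least $1/(4A^4)$. So (E1) fails with probability at most $2de^{-m/(4A^4)}$. By the Chernoff bound, (E2) fails with probability at most $Je^{-m/4}$.

By the choice of $m$, with probability at least $1-1/T$ both events hold at every stage $j>j_0$ with $B_j\supseteq L(\delta_j)$. We work on this event and that of Lemma 1.

*Induction.* Stages $1,\dots,j_0$ are successful, and $B_{j_0+1}=\mathcal X$. Suppose that all stages before $j>j_0$ are successful and that $B_j\supseteq L(\delta_j)$.

Since $\mu(\delta_0)=1$, (A1) gives $p_1\ge A^{-j}$. Also $L(12\delta_1)=\mathcal X$. By (E2), the $m$-th candidate in $L(\delta_j)$ therefore has index at most $3mA^j\le K$. By Lemma 2(a), the stage ends with $m$ survivors no later than this index.

By Lemma 2(b), all these survivors lie in $L(9\delta_j)$. The first $m$ candidates in $L(9\delta_j)$ have therefore been examined. By (E1), stage $j$ is successful and every tail contains a survivor.

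Lemma 2(c), now with $k=j$, shows that filter $i$ receives only points of $L(12\delta_i)$. By (E2) it receives at most $\lceil2m/p_i\rceil\le3m/p_i$ of them. This proves (5), and completes the induction for the global variant.

*The next box.* For the local variant, let $Q=\operatorname{box}(L(\delta_j))$ have side lengths $q_1,\dots,q_d$. By (A2), $\operatorname{vol}Q\le A\mu(\delta_j)$. The slab of $Q$ between the two quartiles of coordinate $s$ has volume at least $\mu(\delta_j)/2$, so its width is at least $q_s/(2A)$.

Every tail contains a survivor. Hence the bounding box of the survivors meets $Q$ and has side at least $q_s/(2A)$ in each direction $s$. Its dilation by $5A\ge1+4A$ contains $Q$, and so $B_{j+1}\supseteq L(\delta_{j+1})$. Finally, $9\delta_j\le32\delta_{j+1}$ gives

$$\operatorname{vol}B_{j+1}\le(5A)^d\operatorname{vol}\operatorname{box}(L(32\delta_{j+1}))\le(5A)^dA^5\mu(\delta_{j+1}).\qquad∎$$

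### 5.3 Proof of Theorem 2

We use a standard change-of-measure argument, as in [14, 18].

**Lemma 4.** Let $\kappa_1>0$, $\kappa_2\ge1$ and $T\delta^2\ge1$. Let $W_1,\dots,W_M$ be disjoint subsets of $\mathcal X$ on which $\Delta_f\ge\kappa_1\delta$. Suppose that $|g_l-f|\le\kappa_2\delta$ on $W_l$, and that $g_l=f$ and $\Delta_{g_l}\ge\eta$ outside $W_l$. Then every policy satisfies

$$R_T(f)\ge\frac{\kappa_1M}{8\kappa_2^2\delta}\qquad\text{or}\qquad\max_lR_T(g_l)\ge\frac{T\eta}4.$$

*Proof.* Let $\tau_l$ be the number of queries in $W_l$. If the first inequality fails, then some $l$ has $\mathbb E_f\tau_l\le1/(8\kappa_2^2\delta^2)\le T/8$. Markov's inequality gives $\mathbb P_f(\tau_l>T/2)\le1/4$.

By (9) in Appendix A, $\mathrm{KL}(\mathbb P_f\|\mathbb P_{g_l})\le1/16$. Pinsker's inequality then gives $\mathbb P_{g_l}(\tau_l\le T/2)\ge1/2$. On that event the regret under $g_l$ is at least $T\eta/2$. ∎

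Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(u)=1$ for $\|u\|\le1/2$ and $\chi(u)=0$ for $\|u\|\ge1$. Let $h=C_1\varepsilon^{1/\nu}$. By (F3), we can choose $C_1$ so that $2\varepsilon\chi((\cdot-y)/h)$ has norm at most $1-\|f\|_{\mathcal H}$ for all $y$ and all small $\varepsilon$.

By (3), for $\kappa_1\in(0,1)$ the $h$-neighborhood of $L_f(\kappa_1\varepsilon)$ has volume at most

$$3^dC_0\big(h^d+\kappa_1^\beta\varepsilon^\beta\big).$$

Since $h^d\asymp\varepsilon^D$ and $D>\beta$, this is at most $\varepsilon^\beta/(2C_0)$ for a small constant $\kappa_1$ and all small $\varepsilon$. The part of $L_f(\varepsilon)$ outside this neighborhood thus has volume at least $\varepsilon^\beta/(2C_0)$. It contains $M\gtrsim\varepsilon^\beta h^{-d}\asymp\varepsilon^{-z}$ points $y_l$ at mutual distance at least $2h$.

Let $W_l=\{x\in\mathcal X:\|x-y_l\|<h\}$ and $g_l=f+2\varepsilon\chi((\cdot-y_l)/h)\in\mathcal F$. On $W_l$ we have $\Delta_f\ge\kappa_1\varepsilon$. Since $g_l(y_l)\ge f^*+\varepsilon$, we have $\Delta_{g_l}\ge\varepsilon$ outside $W_l$. Lemma 4 with $\delta=\eta=\varepsilon$ and $\kappa_2=2$ proves the theorem. ∎

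### 5.4 Proof of Theorem 3

By (F3), $\|f_0\|_{\mathcal H}=O(\omega)$. Every perturbation below also has norm $O(\omega)$, uniformly in its parameters. We fix $\omega$ so small that all resulting functions have norm less than one. The constants in their growth and covering bounds then depend only on $\mathcal H$ and $b$, and $C_0$ is taken larger than these.

**Part (i).** Let $r=T^{-1/(2b)}$, let $e$ be a unit vector, and put $y=x_0+re/4$. With $\chi_0(x)=\chi((x-x_0)/r)$, define

$$g(x)=-\omega\big[(1-\chi_0(x))\|x-x_0\|^b+\chi_0(x)\|x-y\|^b\big].$$

Then $g-f_0=\omega r^b\psi((\cdot-x_0)/r)$, where $\psi(u)=\chi(u)(\|u\|^b-\|u-e/4\|^b)$. By (F3), $\psi\in\mathcal H$ and $\|g-f_0\|_{\mathcal H}\lesssim\omega r^{b-\nu}\le\omega$.

Wherever $\chi_0<1$, the ratio $\|x-y\|/\|x-x_0\|$ lies in $[1/2,3/2]$. Hence $\Delta_g(x)\asymp\|x-y\|^b$ on $\mathcal X$, and $g\in\mathcal G(b)\cap\mathcal V(\beta)$.

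Moreover $\Delta_{f_0}+\Delta_g\ge2c'r^b$ everywhere, for a constant $c'>0$. Let $\mathcal E$ be the event $\sum_t\Delta_{f_0}(x_t)\ge c'\sqrt T$. On its complement, $\sum_t\Delta_g(x_t)\ge c'\sqrt T$. By (9), $\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_g)\lesssim Tr^{2b}=1$. The Bretagnolle–Huber inequality now gives

$$R_T(f_0)+R_T(g)\ge c'\sqrt T\,\big(\mathbb P_{f_0}(\mathcal E)+\mathbb P_g(\mathcal E^c)\big)\gtrsim\sqrt T.$$

**A second peak.** For parts (ii) and (iii), we place a narrow peak in the region where $f_0$ has gap of order $\delta$. Its top is a copy of the top of $f_0$, raised by $\omega\varepsilon$.

Let $\varepsilon\le\delta$ be small, and put $\rho=\delta^{1/b}\le1/8$ and $h=\delta^{1/\nu}\le\rho$. Choose $M\gtrsim(\rho/h)^d=\delta^{-z}$ points $y_l$ with $2\rho\le\|y_l-x_0\|\le3\rho$ and mutual distance at least $2h$. Let $W_l$ be the open ball of radius $h$ about $y_l$. With $\chi_l(x)=\chi((x-y_l)/h)$, define

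$$g_l(x)=f_0(x)+\omega\chi_l(x)\big(\varepsilon+\|x-x_0\|^b-\|x-y_l\|^b\big).$$

In the variable $u=(x-y_l)/h$, the perturbation is

$$\omega\chi(u)\Big(\varepsilon+\delta\Big\|\frac{y_l-x_0}\rho+\frac h\rho u\Big\|^b-h^b\|u\|^b\Big).$$

On the support of $\chi$, the vector in the middle term has length in $[1,4]$, so each derivative of that term is $O(\delta)$. Since $\varepsilon\le\delta$ and $h^b\le\delta$, this function of $u$ has $\mathcal H$-norm and sup-norm $O(\omega\delta)$. By (F3), $\|g_l-f_0\|_{\mathcal H}\lesssim\omega\delta h^{-\nu}=\omega$.

The maximum of $g_l$ is $g_l(y_l)=\omega\varepsilon$, and

$$\Delta_{g_l}(x)=\omega\big[(1-\chi_l(x))(\varepsilon+\|x-x_0\|^b)+\chi_l(x)\|x-y_l\|^b\big].$$

Thus $\Delta_{g_l}\ge\omega\varepsilon$ outside $W_l$, while $\Delta_{f_0}\ge\omega\delta$ on $W_l$. Since $\delta\ge\varepsilon\ge T^{-1/2}$, Lemma 4 gives

$$R_T(f_0)\gtrsim\delta^{-(1+z)}\qquad\text{or}\qquad\max_lR_T(g_l)\ge\omega T\varepsilon/4.\tag{8}$$

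The formula for $\Delta_{g_l}$ also shows that $L_{g_l}(\omega t)$ lies in the two balls of radius $t^{1/b}$ about $x_0$ and $y_l$. So $g_l$ satisfies the covering bound in (3), and $g_l\in\mathcal Z(z)$.

**Part (iii).** Take $\delta=\varepsilon$ in (8).

**Part (ii).** Take $\delta=\varepsilon^{\nu/b}=\varepsilon^{\beta/D}$, so that $h^b=\varepsilon$. We check the lower bound on volume in (3).

- If $t\le2\varepsilon$, the ball of radius $\frac12(t/2)^{1/b}\le h/2$ about $y_l$ lies in $L_{g_l}(\omega t)$, because $\chi_l=1$ there.
- If $t>2\varepsilon$, consider the half of the ball of radius $\min\{(t/2)^{1/b},1/2\}$ about $x_0$ on which $\langle x-x_0,y_l-x_0\rangle\le0$. It misses $W_l$, so $\Delta_{g_l}\le\omega(\varepsilon+t/2)\le\omega t$ there.

In both cases $\mu_{g_l}(\omega t)\gtrsim\min\{t^\beta,1\}$. Hence $g_l\in\mathcal V(\beta)$. Since $\delta^{-(1+z)}=\varepsilon^{-\gamma}$, the claim follows from (8). ∎

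## 6 Conclusion

We determined the best regret that a bandit algorithm with a given worst-case guarantee can have under two-sided growth conditions, for Matérn and Hölder classes. Learning whole level sets is needed only down to the accuracy that the guarantee demands. Below that accuracy it is enough to sample from them, which is polynomially cheaper.

We have not optimized the logarithmic factors. For $b\le\nu$, Theorem 1 and Proposition 1 give regret $\tilde O(\sqrt T)$, and we do not claim a matching lower bound in that range. Lower bounds for other kernels and adaptation to unknown $\nu$ are natural next questions.

## Appendix A: Some Standard Inequalities

We use the following facts; see [7, Chapters 5, 10, 14 and 15].

- If $X\sim\mathcal N(0,\sigma^2)$, then $\mathbb P(|X|>t)\le2e^{-t^2/(2\sigma^2)}$.
- (Chernoff) If $X$ is binomial, then $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.
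- (Pinsker) For every event $\mathcal E$, $|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.
- (Bretagnolle–Huber) For every event $\mathcal E$, $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
- For any policy, the laws of the history under $f$ and $g$ satisfy
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\tfrac12\,\mathbb E_f\sum_{t=1}^T\big(f(x_t)-g(x_t)\big)^2.\tag{9}$$

## Appendix B: Additional Proofs

**Proof of (F1)–(F3).** For the Hölder space, (F1), (F2) and the scaling inequality follow from the definition and Taylor's theorem.

For the Matérn space, the reproducing property gives $|f|\le1$, and the Fourier transform satisfies $\int(1+\|\zeta\|)^{2\nu+d}|\hat f(\zeta)|^2d\zeta\lesssim1$. By Cauchy–Schwarz, $\int\|\zeta\|^\theta|\hat f|\lesssim1$ for $\theta=\min(\nu,1)/2$. So $\mathcal F$ is uniformly $\theta$-Hölder, which gives the grid in (F1).

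With $k=\lfloor\nu\rfloor$, Cauchy–Schwarz also gives

$$\int_{\|\zeta\|>1/h}|\hat f|\lesssim h^\nu,\qquad h^{k+1}\int_{\|\zeta\|\le1/h}\|\zeta\|^{k+1}|\hat f|\lesssim h^\nu.$$

The degree-$k$ Taylor polynomial of the low-frequency part of $f$ therefore satisfies (F2). The scaling inequality follows by changing variables in the Sobolev norm.

For the last claim in (F3), in either space, let $\psi(u)=(\chi(u)-\chi(2u))\|u\|^b$. This function is smooth and compactly supported, and

$$\chi(u)\|u\|^b=\sum_{l\ge0}2^{-lb}\psi(2^lu).$$

The $l$-th term has norm $O(2^{-l(b-\nu)})$, so the series converges in $\mathcal H$. The function $\varphi(\cdot)\|\cdot-y\|^b$ differs from a multiple of a translate of this sum by a smooth compactly supported function. ∎

**Proof of Proposition 1.** Fix a cube $Q\subseteq\mathcal X$ with side $h$ and center $x_Q$. Let $\phi(x)\in\mathbb R^q$ list the monomials of degree at most $\lfloor\nu\rfloor$ in $(x-x_Q)/h$, so that $\|\phi(x)\|^2\le q$ on $Q$. By (F1), (F2) and the equivalence of norms on polynomials, there is $C_2\ge1$ such that every $g\in\mathcal F$ satisfies

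$$|g(x)-\theta_g^\top\phi(x)|\le C_2h^\nu\ \text{ on }Q,\qquad\text{for some }\|\theta_g\|\le C_2.$$

Put $\kappa=\delta/(4C_2)$. Choose an integer $M_0\lesssim\log(2/\delta)$ with $(5/4)^{M_0}>(1+M_0/\kappa^2)^q$, and define $h$ by $C_2h^\nu(1+\sqrt{M_0})=\delta/8$. We claim that $E(Q,\delta)<M_0$.

Take $s_1,\dots,s_M,x\in Q$ with $M<M_0$, and let $V=\kappa^2I+\sum_l\phi(s_l)\phi(s_l)^\top$. Suppose that $\phi(x)^\top V^{-1}\phi(x)\le1/4$. The weights $w_l=\phi(s_l)^\top V^{-1}\phi(x)$ then satisfy

$$\|w\|^2\le\frac14,\qquad\Big\|\phi(x)-\sum_lw_l\phi(s_l)\Big\|=\kappa^2\|V^{-1}\phi(x)\|\le\frac\kappa2.$$

For every $g\in\mathcal F$ it follows that

$$\Big|g(x)-\sum_lw_lg(s_l)\Big|\le\frac{C_2\kappa}2+C_2h^\nu(1+\|w\|_1)\le\frac\delta4.$$

So (4) holds and $x$ is predictable.

Consequently, each of the first $M_0$ points of an unpredictable sequence in $Q$ multiplies $\det V$ by more than $5/4$. But by the arithmetic–geometric mean inequality, $M_0$ points multiply $\det V$ by at most $(1+M_0/\kappa^2)^q$. This proves the claim.

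A subsequence of an unpredictable sequence is unpredictable, so $E(\cdot,\delta)$ is subadditive. The set $W$ is covered by $O(N(W,\delta^{1/\nu})M_0^{D/2})$ cubes of side $h$ contained in $\mathcal X$. Summing over them proves the proposition. ∎

**Proof of Proposition 2.** We have $\delta_{j_0}\asymp T^{a-1}$. For every $f\in\mathcal F$, Proposition 1 gives $U_i=\tilde O(\delta_i^{-D})$. By Theorem 1(i),

$$R_T(f)=\tilde O\big(T^a+T^{(1-a)(1+D)}\big)=\tilde O(T^a),$$

where the last step uses $a\ge a^*$. So both variants are $a$-safe.

On $\mathcal G(b)$ and $\mathcal V(\beta)$, Proposition 1 gives $U_i=\tilde O(\delta_i^{-z})$, and hence $\Gamma_{j_0}=\tilde O(T^{(1-a)(1+z)})$. For large $T$, the chosen $A$ satisfies (A2) on all of $\mathcal G(b)$ and (A1) on all of $\mathcal V(\beta)$. Theorem 1(iii) now gives (1).

For $f\in\mathcal V(\beta)$, write $\varepsilon=\delta_r$. Then

$$\Lambda_r=\tilde O\Big(\max_{\varepsilon\le\delta\le1}\delta^{-1}\min\{\delta^{-z},(\delta/\varepsilon)^\beta\}\Big).$$

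The two terms in the minimum are equal at $\bar\delta=\varepsilon^{\beta/D}$. For $\delta\ge\bar\delta$, the expression is at most $\bar\delta^{-(1+z)}=\varepsilon^{-\gamma}$. On $[\varepsilon,\bar\delta]$ it equals $\delta^{\beta-1}\varepsilon^{-\beta}$, which is monotone with endpoint values $\varepsilon^{-1}$ and $\varepsilon^{-\gamma}$.

Thus $\Lambda_r=\tilde O(\varepsilon^{-\max(1,\gamma)})$. Choosing $\varepsilon\asymp T^{-1/(1+\max(1,\gamma))}$ in Theorem 1(ii) gives (2). ∎
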